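# Shadow Tomography and the Limits of Partial Transposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to prove a lower bound against single-copy measurements is to prove it against all measurements with positive partial transpose (PPT) across every cut of the copies. Akresh and Beckey showed that this relaxation is tight for purity and product testing. We determine its power for every testing problem, up to polynomials in the number of copies and the number of qubits. Our main theorem is that a PPT measurement can estimate $m$ arbitrary observables of a $d$-dimensional state to accuracy $\varepsilon$ from $\mathrm{poly}(\log m,\log d,1/\varepsilon)$ copies. This yields an explicit property of $q$-qubit states that PPT measurements test with $\mathrm{poly}(q)$ copies, while single-copy protocols need $\Omega(2^q)$. Conversely, a recent forging lemma implies that every $n$-copy PPT test is governed by the expectation values of $\exp(\mathrm{poly}(n,\log d))$ observables. PPT sample complexity is therefore polynomially equivalent to a quantity defined by counting observables. In particular, the relaxation cannot prove a superpolynomial advantage of joint measurements on any family of efficiently preparable states.

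*Introduction.—* Measuring copies of a quantum state jointly can save exponentially many samples. Two examples have shaped the subject [1, 2]. Testing the purity of a $d$-dimensional state takes $O(1)$ copies with joint measurements and $\Omega(\sqrt d)$ without them. Estimating all Pauli expectation values takes $O(\log d)$ copies with joint measurements and $\Omega(d)$ without them. The second task is an instance of shadow tomography [3], which asks for the expectation values of $m$ given observables.

These lower bounds were first proved by analyzing trees of adaptive measurements. Harrow [4] developed a different method, later applied to stabilizer testing by Hinsche and Helsen [5]. It uses only the fact that the effects of a single-copy protocol remain positive under partial transposition. Akresh and Beckey [6] recently obtained the optimal $\Omega(\sqrt d)$ bounds for purity and product testing in this way. They suggested that partial transposition might give sharp single-copy bounds throughout quantum testing and learning.

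We determine how far the method reaches. It fails exponentially on the Pauli example, because PPT measurements can perform shadow tomography of any list of observables from polylogarithmically many copies. We also show that, up to polynomial overhead, shadow tomography solves every testing problem that PPT measurements solve.

Known gaps between PPT and separable measurements [7, 8] concern a cut through the unknown state. Here the input $\rho^{\otimes n}$ is a product across every relevant cut, and one measurement must be PPT across all of these cuts at once. The best dimension-free shadow tomography algorithms use $O(\varepsilon^{-2}\log^2m)$ copies [9, 10], but they come with no such guarantee. To our knowledge, no superpolynomial gap between PPT and single-copy sample complexity was known.

The construction has two main ingredients. The first is a short inclusion–exclusion formula for a randomly shifted box. It builds on the abstract tubes of Naiman and Wynn [11] (see also [12]) and on the exponential shifts used in graph decompositions [13]. The second is a spectral bound obtained by comparing an eigenvector with its nearest product vector, an idea related to the argmax rounding of Jeronimo, Wu, and Xu [14]. The converse uses a forging lemma from another paper of theirs [15].

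*Property Testing and the PPT Relaxation.—* A *testing problem* is a pair $(\mathcal Y,\mathcal N)$ of nonempty sets of states on $\mathbb C^d$, $d\ge2$, at positive trace distance from each other. An $n$-copy tester is an effect $0\preceq M\preceq\mathbb I$ such that $\operatorname{tr}[M\rho^{\otimes n}]$ is at least $2/3$ on $\mathcal Y$ and at most $1/3$ on $\mathcal N$. In property testing, $\mathcal N$ consists of the states at trace distance at least $\varepsilon$ from $\mathcal Y$.

Let $\Gamma_S$ transpose the copies in $S\subseteq[n]$. We call a measurement *PPT* if all its effects stay positive under every $\Gamma_S$. For a tester, this is the PPT-BOTH condition
$$0\preceq M^{\Gamma_S}\preceq\mathbb I\qquad\text{for all }S\subseteq[n].\tag{1}$$
Adaptive single-copy protocols have separable effects, so they satisfy (1).

An *observable* is a Hermitian matrix of operator norm at most one. For a list $O_1,\dots,O_m$ of observables, write
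$$x(\rho)=\big(\operatorname{tr}[O_j\rho]\big)_{j=1}^m,\qquad K=\{x(\rho):\rho\text{ a state}\}\subseteq[-1,1]^m.$$
The set $K$ is compact and convex.

*Shadow Tomography.—* Our main result holds for all observables and all input states.

**Theorem 1 (PPT shadow tomography).** *Let $O_1,\dots,O_m$ be observables on $\mathbb C^d$, let $0<\varepsilon\le1$, and let $0<\delta<1/2$. There is a PPT measurement on*
$$n=\mathrm{poly}(\log 2m,\log d,1/\varepsilon)\cdot\log(1/\delta)$$
*copies that, for every $\rho$, outputs $\hat x$ with $\|\hat x-x(\rho)\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Moreover, its effects remain positive under $\Phi_1\otimes\cdots\otimes\Phi_n$ for arbitrary positive maps $\Phi_i$.*

By the last assertion, the theorem survives if the relaxation is tightened with any other positive maps on individual copies. The proof reduces, along the lines of [3, 16], to the following test.

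**Proposition 2 (Threshold test).** *Let $\theta\in[0,1]$ and $0<\varepsilon\le1$. There is an operator $M$ on $n=O(\varepsilon^{-10}\log^4d\,\log^{16}2m)$ copies such that*
$$0\preceq(\Phi_1\otimes\cdots\otimes\Phi_n)(M)\preceq\mathbb I$$
*for all unital positive maps $\Phi_i$. Its acceptance probability is at least $0.9$ if $\max_jx_j(\rho)\le\theta$, and at most $0.1$ if $\max_jx_j(\rho)\ge\theta+\varepsilon$.*

We outline the construction here and give full proofs in the End Matter. To a real polynomial $f$ in $m$ variables we associate the Hermitian operator
$$\mathrm{Op}(f)=f(\partial_z)\Big(\mathbb I+\frac1n\sum_jz_jO_j\Big)^{\otimes n}\Big|_{z=0}.\tag{2}$$
Partial transposition preserves this form, since it only replaces $O_j$ by $O_j^T$ on some copies. Suppose the derivatives of $f$ on $K$ are small in an $\ell_1$ sense. We show that every eigenvalue of every partial transpose of $\mathrm{Op}(f)$ is then close to a value of $f$ on $K$.

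It remains to find such an $f$ that approximates the indicator of a box $\{x:x_j\le t_j\text{ for all }j\}$. On the whole cube this requires degree $\Omega(\sqrt m)$ [17]. However, $K$ has a net of quasipolynomial size. If the thresholds $t_j$ are random, a union bound over the net shows that each point of $K$ in the box is close to only polylogarithmically many of its walls. Inclusion–exclusion then needs only polylogarithmic depth, and smoothing the resulting formula gives $f$.

*An Exponential Gap.—* Proposition 2 applies directly to Pauli observables.

**Corollary 3.** *Let $\mathcal P$ be the set of $q$-qubit states with $|\operatorname{tr}[P\rho]|\le1/4$ for every nonidentity Pauli operator $P$. At distance $\varepsilon=1/8$, the property $\mathcal P$ has a PPT-BOTH tester using $\mathrm{poly}(q)$ copies. Every separable tester, and hence every adaptive single-copy tester, needs more than $4\cdot2^q$ copies.*

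The single-copy bound is the argument of [2]. The upper bound shows that no analysis based on (1) can recover it.

*The Sample Complexity of PPT Testing.—* Say that a list of observables *$\tau$-separates* $(\mathcal Y,\mathcal N)$ if $\|x(\rho)-x(\sigma)\|_\infty\ge\tau$ for all $\rho\in\mathcal Y$ and $\sigma\in\mathcal N$. Define the *separation cost*
$$s=\inf\big\{\ln(2m)+1/\tau:\text{ some list of }m\text{ observables }\tau\text{-separates }(\mathcal Y,\mathcal N)\big\}.$$
This is a logarithmic version of quantum statistical query complexity [18]. Its definition involves only one copy of the state.

Let $n_{\rm PPT}$ be the least number of copies used by a PPT-BOTH tester. Let $n_1$ be the least number when (1) is imposed only for $|S|\le1$.

**Theorem 4 (Characterization).** *For every testing problem on $\mathbb C^d$,*
$$s=O(n_1^3\log^2d)\qquad\text{and}\qquad n_1\le n_{\rm PPT}\le\mathrm{poly}(s,\log d).$$

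The upper bound follows from Theorem 1. Estimate a $\tau$-separating list to accuracy $\tau/3$, and accept if the estimate is within $\tau/3$ of $x(\rho)$ for some $\rho\in\mathcal Y$. The bound on $s$ follows from the next proposition.

**Proposition 5.** *Let $M$ act on $n$ copies and satisfy (1) for $|S|\le1$. There is a list of $m=\exp(O(n^3\log^2d))$ observables such that, for all states $\rho$ and $\sigma$,*
$$\operatorname{tr}[M(\rho^{\otimes n}-\sigma^{\otimes n})]\ge\tfrac13\quad\Longrightarrow\quad\|x(\rho)-x(\sigma)\|_\infty\ge\tfrac1{24n}.$$

Theorem 4 explains why the two opening examples behave differently. The Pauli problem has $s=O(\log d)$. For purity, Lévy's lemma says that a fixed observable separates a Haar random state from $\mathbb I/d$ by $\tau$ with probability at most $2e^{-\Omega(d\tau^2)}$. This forces $s=\Omega(d^{1/3})$.

The proofs in [6] transpose only one copy at a time. Theorem 4 shows that these cuts always capture the full relaxation, up to polynomials in $n_1$ and $\log d$. It also gives a general barrier.

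**Corollary 6.** *Suppose $|\mathcal Y\cup\mathcal N|\le N$ and some unrestricted tester uses $n_0$ copies. Then $n_{\rm PPT}\le\mathrm{poly}(n_0,\log N,\log d)$.*

Indeed, each pair in $\mathcal Y\times\mathcal N$ has trace distance at least $1/(3n_0)$. The at most $N^2$ Helstrom projectors of these pairs therefore give $s\le\ln(2N^2)+3n_0$.

The $q$-qubit states prepared by $\mathrm{poly}(q)$ gates from a fixed finite set, with discarding allowed, have $\log N=\mathrm{poly}(q)$. On any such family, PPT and unrestricted testers have polynomially related sample complexities.

*Conclusion and outlook.—* Up to polynomials, the PPT relaxation gives strong lower bounds exactly when no short list of observables separates the two cases. Shadow tomography problems come with such a list, so their exponential single-copy lower bounds must use more about separability than positivity under local maps.

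We have not optimized the exponents, which are large, and we make no claim of computational efficiency. Because Theorem 4 loses polynomial factors in $\log d$, it does not settle whether PPT arguments give the linear bound for stabilizer testing sought in [6]. We also leave open whether Theorem 1 needs any dependence on $d$.

## End Matter

*Preliminaries.—* All spaces are finite dimensional, and entropies use natural logarithms. We quote four results. The last is needed only for Proposition 5.

**(F1) Step polynomials** [19, Lemma 25, rescaled]. For $0<\eta,\gamma<1/2$ there is a real polynomial $p$ of degree $O(\eta^{-1}\log(1/\gamma))$ such that $0\le p\le1$ on $[-4,4]$, and $|p(u)-\mathbf 1[u>0]|\le\gamma$ for $\eta/2\le|u|\le4$.

**(F2) V. A. Markov's coefficient bound** [20]. If a real polynomial $p$ of degree at most $r$ satisfies $|p|\le B$ on $[c-h,c+h]$, then $|p^{(\ell)}(c)|\le B(r/h)^\ell$ for all $\ell\ge0$.

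**(F3) Nerve theorem** [21]. A finite union of compact convex sets in $\mathbb R^m$ is homotopy equivalent to the simplicial complex formed by the subfamilies with nonempty intersection.

**(F4) Forging lemma** [15, Lemma 6.2]. Let $\omega_{ABC}$ be a state with $\omega_C\succ0$. Put
$$\mathcal T(Z)=\int_0^\infty(\omega_C+u)^{-1}Z(\omega_C+u)^{-1}\,du,\qquad\hat\omega_{AB}=\operatorname{tr}_C\big[\omega_{BC}\,(\mathrm{id}_A\otimes\mathcal T)(\omega_{AC})\big].$$
For any measurement that is PPT across $A:B$, the relative entropy between its outcome distributions on $\omega_{AB}$ and $\hat\omega_{AB}$ is at most $I(A:B|C)_\omega$. (Our $\hat\omega$ is the partial transpose of the forged state in [15].) For a two-outcome PPT measurement, Pinsker's inequality gives
$$|\operatorname{tr}[M(\omega_{AB}-\hat\omega_{AB})]|\le\sqrt{I(A:B|C)_\omega/2}.\tag{3}$$

We also need the standard mistake bound for matrix multiplicative weights [16].

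**Lemma 7.** *Fix a state $\rho$ and $\eta>0$. Start from $H=0$ and write $\sigma=e^H/\operatorname{tr}e^H$. An update replaces $H$ by $H+\eta O$, where $O\in\{\pm O_j\}$ satisfies $\operatorname{tr}[O(\rho-\sigma)]\ge\eta$. At most $2\eta^{-2}\ln d$ successive updates are possible. Consequently, $K$ has an $\eta$-net in $\ell_\infty$ of size at most $(2m+1)^{2\eta^{-2}\ln d}$.*

*Proof.* The Golden–Thompson inequality and Hoeffding's lemma give
$$\ln\operatorname{tr}e^{H+\eta O}-\ln\operatorname{tr}e^H\le\ln\operatorname{tr}[\sigma e^{\eta O}]\le\eta\operatorname{tr}[\sigma O]+\eta^2/2.$$
Each update therefore lowers $D(\rho\|\sigma)$ by at least $\eta^2/2$. This quantity is nonnegative and starts at no more than $\ln d$. When no update is possible, $\|x(\rho)-x(\sigma)\|_\infty<\eta$. Counting update sequences gives the net. ∎

*Shadow Tomography.—* We first prove Proposition 2. Set
$$\lambda=\frac{3\ln4m}{\varepsilon},\qquad\eta=\frac1{12\lambda},\qquad k=\big\lceil2\eta^{-2}\ln d\,\ln(2m+1)\big\rceil.$$
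Then $\eta\le\varepsilon/3$ and $k\ge1/\eta$. By Lemma 7, $K$ has an $\eta$-net of size at most $e^k$.

**Lemma 8 (Few nearby walls).** *There are thresholds $t_j\in[\theta+\varepsilon/3,\theta+2\varepsilon/3]$ with the following property. If $y\in K$ satisfies $y_j\le t_j+\eta$ for all $j$, then $y_j\ge t_j-\eta$ for at most $k$ indices.*

*Proof.* Take $t_j=\theta+2\varepsilon/3-u_j$, where the $u_j$ are independent exponential random variables of rate $\lambda$. Some $u_j$ exceeds $\varepsilon/3$ with probability at most $me^{-\lambda\varepsilon/3}=1/4$.

For a net point $z$, let $J_z=\{j:t_j\le z_j+2\eta\}$. Call $z$ *bad* if $|J_z|>k$ and $t_j\ge z_j-2\eta$ for all $j$. Conditioned on $J_z$, the thresholds remain independent. Memorylessness gives
$$\Pr[t_j\ge z_j-2\eta\mid t_j\le z_j+2\eta]\le1-e^{-4\lambda\eta}\le\tfrac13.$$
This bound also holds when the conditioning is vacuous, since the event then implies $u_j\le4\eta$. Hence $z$ is bad with probability at most $3^{-k-1}$, and some net point is bad with probability at most $1/3$.

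We can therefore choose thresholds in the stated range with no bad net point. If some $y\in K$ violated the conclusion, a net point within $\eta$ of it would be bad. ∎

Fix these thresholds and define
$$K'=K+[-\eta,\eta]^m,\qquad R=\{x\in K':x_j\le t_j\text{ for all }j\}.$$
For $S\subseteq[m]$, let $F_S=\{x\in R:x_j=t_j\text{ for all }j\in S\}$. If $F_S\ne\emptyset$, then Lemma 8, applied to a point of $K$ within $\eta$ of $F_S$, gives $|S|\le k$. The multilinear polynomial
$$Q(b)=\sum_{S:\,F_S\ne\emptyset}(-1)^{|S|}\prod_{j\in S}b_j$$
thus has degree at most $k$ and at most $(m+1)^k$ terms. Write $b_j(x)=\mathbf 1[x_j>t_j]$.

**Lemma 9 (Short inclusion–exclusion).** *For every $x\in K'$, we have $Q(b(x))=\prod_j(1-b_j(x))$.*

*Proof.* Let $V=\{j:x_j>t_j\}$. If $V$ is empty, then $x\in R=F_\emptyset$ and both sides equal one. Suppose $V$ is nonempty. If $R$ is empty, then $Q=0$ and we are done.

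Otherwise, for $z\in R$ define
$$c(z)=\max_{j\in V}\frac{x_j-t_j}{x_j-z_j}\in(0,1],\qquad\pi(z)=x+c(z)(z-x).$$
The map $\pi$ is continuous, and $\pi(z)\in K'$ by convexity. For $j\in V$ we have $\pi(z)_j\le t_j$, with equality at a maximizing index. For $j\notin V$, both $x_j$ and $z_j$ are at most $t_j$, so $\pi(z)_j\le t_j$ as well. Thus $\pi$ maps $R$ into $U=\bigcup_{j\in V}F_{\{j\}}$. It fixes $U$ pointwise, because $c=1$ there.

So $U$ is a retract of a convex set and is contractible. By (F3), the complex of nonempty $S\subseteq V$ with $F_S\ne\emptyset$ has Euler characteristic one. Therefore $Q(b(x))=1-1=0$. ∎

Call a polynomial $g$ *$(B,\Lambda)$-bounded at $y$* if
$$\sum_{|\alpha|=\ell}\frac{|\partial^\alpha g(y)|}{\alpha!}\le B\,\frac{\Lambda^\ell}{\ell!}\qquad\text{for all }\ell\ge0.$$
By the binomial theorem, the product of a $(B,\Lambda)$-bounded and a $(B',\Lambda')$-bounded polynomial is $(BB',\Lambda+\Lambda')$-bounded.

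**Lemma 10 (The polynomial).** *There is a real polynomial $f$ that is $(2,\Lambda)$-bounded at every $y\in K$, where $\Lambda=O(\varepsilon^{-5}\log^2d\,\log^82m)$. For each $y\in K$, the value $f(y)$ is within $0.01$ of a number in $[0,1]$. This number is $1$ if $\max_jy_j\le\theta$, and $0$ if $\max_jy_j\ge\theta+\varepsilon$.*

*Proof.* Take $p$ from (F1) with $\gamma=1/(100k(m+1)^k)$, and let $r$ be its degree. Put
$$p_j(x)=p(x_j-t_j),\qquad f=Q(p_1,\dots,p_m),\qquad\Lambda=3kr.$$
Since $k=O(\varepsilon^{-2}\log d\,\log^32m)$ and $r=O(\eta^{-1}k\log2m)$, the number $\Lambda$ has the stated order.

Fix $y\in K$ and let $J=\{j:|y_j-t_j|<\eta\}$. We have $|y_j-t_j|\le3$ for all $j$. By (F2) with $h=1$, both $p_j$ and $1-p_j$ are $(1,r)$-bounded at $y$. For $j\notin J$, (F2) with $h=\eta/2$ shows that $p_j-b_j(y)$ is $(\gamma,2r/\eta)$-bounded at $y$.

Obtain $g$ from $f$ by replacing $p_j$ with the constant $b_j(y)$ for every $j\notin J$. Make these replacements one at a time in each monomial of $Q$. This writes $f-g$ as a signed sum of at most $k(m+1)^k$ products. Each product has one factor $p_j-b_j(y)$ and at most $k-1$ factors that are $(1,r)$-bounded. Since $(k-1)r+2r/\eta\le\Lambda$,
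$$f-g\ \text{ is }(0.01,\Lambda)\text{-bounded at }y.\tag{4}$$

We now identify $g$. Moving the coordinates of $y$ in $J$ by $\pm\eta$ stays inside $K'$ and realizes every Boolean assignment to $(b_j)_{j\in J}$. Multilinear polynomials that agree on a Boolean cube are equal, so Lemma 9 gives
$$g=\prod_{j\notin J}(1-b_j(y))\prod_{j\in J}(1-p_j).$$
If some $y_j\ge t_j+\eta$, then $g=0$. This includes the case $\max_jy_j\ge\theta+\varepsilon$.

Otherwise $g=\prod_{j\in J}(1-p_j)$, and $|J|\le k$ by Lemma 8. Then $g$ is $(1,kr)$-bounded at $y$ and $g(y)\in[0,1]$. If $\max_jy_j\le\theta$, then $J$ is empty and $g=1$. In every case, (4) gives the claims. ∎

**Lemma 11 (From polynomials to measurements).** *Let $f$ be a real polynomial that is $(2,\Lambda)$-bounded at every point of $K$, and let $n\ge10^6\Lambda^2$.*

*(a) For every state $\rho$, the value $\operatorname{tr}[\mathrm{Op}(f)\rho^{\otimes n}]$ is within $0.01$ of $f(x(\rho))$.*

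*(b) For all unital positive maps $\Phi_i$, every eigenvalue of $(\bigotimes_i\Phi_i)(\mathrm{Op}(f))$ is within $0.01$ of $f(y)$ for some $y\in K$.*

*Proof.* Let $G(z)=(\mathbb I+n^{-1}\sum_jz_jO_j)^{\otimes n}$. Suppose that a linear functional $\mathcal L$ with $\mathcal L(\mathbb I)=1$ and a point $y\in K$ satisfy
$$|\mathcal L(G(z))|\le\exp\Big(\operatorname{Re}z\cdot y+\frac{\|z\|_1^2}{2n}\Big)\qquad\text{for all }z\in\mathbb C^m.\tag{5}$$
We claim that $|\mathcal L(\mathrm{Op}(f))-f(y)|\le0.01$.

The entire function $v(z)=e^{-z\cdot y}\mathcal L(G(z))$ satisfies $v(0)=1$ and $|v(z)|\le e^{\|z\|_1^2/2n}$. For $|\alpha|=\ell\ge1$, apply Cauchy's estimate with radii $\alpha_j\sqrt{n/\ell}$, setting $z_j=0$ whenever $\alpha_j=0$. The radii sum to $\sqrt{n\ell}$, so
$$|\partial^\alpha v(0)|\le\frac{\alpha!\,e^{\ell/2}}{(n/\ell)^{\ell/2}\prod_j\alpha_j^{\alpha_j}}\le\Big(\frac{e\ell}{n}\Big)^{\ell/2}.$$
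By (2),
$$\mathcal L(\mathrm{Op}(f))=f(y+\partial_z)v(z)\big|_{z=0}=\sum_\alpha\frac{\partial^\alpha f(y)}{\alpha!}\,\partial^\alpha v(0).$$
The term $\alpha=0$ is $f(y)$. Since $\ell^{\ell/2}\le\ell!$, the other terms have total absolute value at most $2\sum_{\ell\ge1}(\Lambda\sqrt{e/n})^\ell<0.01$. This proves the claim.

For (a), take $\mathcal L(X)=\operatorname{tr}[X\rho^{\otimes n}]$ and $y=x(\rho)$. Then $\mathcal L(G(z))=(1+z\cdot y/n)^n$, and (5) follows from $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$.

For (b), let $\psi$ be an eigenvector of the Hermitian operator $(\bigotimes_i\Phi_i)(\mathrm{Op}(f))$. Choose unit vectors $\phi_i$ so that $\phi=\bigotimes_i\phi_i$ maximizes $|\langle\phi|\psi\rangle|$. The maximum is positive because product vectors span the space. Define
$$\mathcal L(X)=\frac{\langle\phi|(\bigotimes_i\Phi_i)(X)|\psi\rangle}{\langle\phi|\psi\rangle}.$$
Then $\mathcal L(\mathbb I)=1$, and $\mathcal L(\mathrm{Op}(f))$ is the eigenvalue of $\psi$.

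Put $Z_i=n^{-1}\sum_jz_j\Phi_i(O_j)$. Each $\Phi_i(O_j)$ is an observable, so $\|Z_i\|\le\|z\|_1/n$. The vector $\bigotimes_i(\mathbb I+Z_i^\dagger)\phi_i$ is again a product vector. Maximality of $\phi$ therefore gives
$$|\mathcal L(G(z))|\le\prod_i\|(\mathbb I+Z_i^\dagger)\phi_i\|\le\exp\Big(\sum_i\operatorname{Re}\langle\phi_i|Z_i|\phi_i\rangle+\frac{\|z\|_1^2}{2n}\Big).$$
This is (5) with $y=x(\bar\rho)$, where $\bar\rho=n^{-1}\sum_i\Phi_i^*(|\phi_i\rangle\langle\phi_i|)$. The adjoints $\Phi_i^*$ are positive and trace preserving, so $\bar\rho$ is a state and $y\in K$. ∎

*Proof of Proposition 2.* Take $f$ from Lemma 10, let $n=\lceil10^6\Lambda^2\rceil$, and set
$$M=\frac{\mathrm{Op}(f)+0.02\,\mathbb I}{1.04}.$$
By Lemma 11(b), the spectrum of $(\bigotimes_i\Phi_i)(\mathrm{Op}(f))$ lies in $[-0.02,1.02]$. This gives the operator inequalities. By Lemma 11(a), the acceptance probability is at least $1/1.04$ in the first case and at most $0.04/1.04$ in the second. ∎

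*Proof of Theorem 1.* We maintain a hypothesis $\sigma$ as in Lemma 7, with step size $\varepsilon/2$. In each round, form the $2m$ observables $\pm(O_j-x_j(\sigma)\mathbb I)/2$. For a sublist $W$, let $\mu(W)$ be its largest expectation value in $\rho$. Put $h=\lceil\log_22m\rceil+1$ and $\Delta=\varepsilon/(4h)$.

Every test below is an instance of Proposition 2 with gap $\Delta$, repeated on fresh copies with a majority vote. Assume for now that no test errs. Acceptance at threshold $\theta$ then implies $\mu<\theta+\Delta$, and rejection implies $\mu>\theta$.

First test the whole list at threshold $\varepsilon/2-\Delta$. If it accepts, output $x(\sigma)$, which is $\varepsilon$-accurate.

Otherwise we have a list $W$ with $\mu(W)>\varepsilon/2-i\Delta$ for $i=1$. Split $W$ in half and test the first half at threshold $\varepsilon/2-(i+1)\Delta$. Keep that half if the test rejects, and keep the other half if it accepts. In both cases the retained list satisfies the inequality with $i+1$ in place of $i$. After at most $h-1$ splits, one observable remains, and its expectation exceeds $\varepsilon/4$. It supplies a valid update.

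By Lemma 7, the procedure stops within $T=h(8\varepsilon^{-2}\ln d+1)$ tests. We abort if it does not. With $O(\log(T/\delta))$ repetitions per test, the probability of any error is at most $\delta$. The number of copies is
$$O\big(\varepsilon^{-12}\log^5d\,\log^{27}(2m)\,\log(T/\delta)\big).$$

Each effect of the procedure is a sum of tensor products of identities and operators $M$ or $\mathbb I-M$ from Proposition 2. It therefore stays positive under products of unital positive maps, which include every $\Gamma_S$. A positive map with $\Phi(\mathbb I)\succ0$ is a unital positive map followed by conjugation with $\Phi(\mathbb I)^{1/2}$, and every positive map is a limit of such maps. This proves the last assertion. ∎

*An Exponential Gap.—*

*Proof of Corollary 3.* Let $d=2^q$. If all nonidentity Pauli expectations of $\rho$ have magnitude at most $2/7$, then $\frac78\rho+\frac18\mathbb I/d$ lies in $\mathcal P$ and is at distance less than $1/8$ from $\rho$. So Proposition 2, applied to the signed nonidentity Paulis with threshold $1/4$ and gap $1/28$, tests $\mathcal P$ with $O(q^{20})$ copies.

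For the lower bound, note that $\mathbb I/d\in\mathcal P$, while each state $(\mathbb I\pm P/2)/d$ is $1/8$-far from $\mathcal P$. For a unit vector $\phi$ and a uniform nonidentity Pauli $P$, we have $\mathbb E_P\langle\phi|P|\phi\rangle^2=1/(d+1)$. Use Jensen's inequality and the bound $\ln(1-u)\ge-4u/3$ on $[0,1/4]$. For any unit vectors $\phi_i$, they give
$$\mathbb E_{P,\pm}\prod_{i=1}^n\Big(1\pm\tfrac12\langle\phi_i|P|\phi_i\rangle\Big)\ge\exp\Big(\tfrac12\sum_i\mathbb E_P\ln\big(1-\tfrac14\langle\phi_i|P|\phi_i\rangle^2\big)\Big)\ge e^{-n/(6(d+1))}.$$
A separable accepting effect is a nonnegative combination of projectors onto product vectors. Its average acceptance probability on the far states is thus at least $e^{-n/(6(d+1))}$ times its acceptance probability on $\mathbb I/d$. A valid tester needs this factor to be at most $1/2$, so $n\ge6(d+1)\ln2>4d$. ∎

*The Sample Complexity of PPT Testing.—*

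*Proof of Proposition 5.* Call $(\rho,\sigma)$ a *gap pair* if $\operatorname{tr}[M(\rho^{\otimes n}-\sigma^{\otimes n})]\ge1/3$. Set
$$L=\lceil144n^2\ln d\rceil,\qquad\beta=(12n\,d^{nL})^{-2}.$$
We first show that, in any finite set of gap pairs $(\rho_a,\sigma_a)$, a single observable separates at least a $\beta$ fraction by $1/(12n)$. Below, $a$ and $b$ are independent uniform labels from this set.

Replace $\sigma_a$ by $\rho_a$ one copy at a time. For some position $i$,
$$\mathbb E_a\operatorname{tr}[N_a(\rho_a-\sigma_a)]\ge\frac1{3n},\qquad N_a=\operatorname{tr}_B[M(\mathbb I_A\otimes\xi_a)].\tag{6}$$
Here $A$ is copy $i$, $B$ consists of the other copies, and $\xi_a=\rho_a^{\otimes(i-1)}\otimes\sigma_a^{\otimes(n-i)}$. Each $N_a$ satisfies $0\preceq N_a\preceq\mathbb I$. By hypothesis, $\{M,\mathbb I-M\}$ is PPT across $A:B$.

For $0\le\ell<L$, put $\chi_a=\xi_a^{\otimes\ell}$ on a system $C$, and consider the two states
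$$\mathbb E_a[\rho_a\otimes\xi_a\otimes\chi_a]\qquad\text{and}\qquad\mathbb E_a[\sigma_a\otimes\xi_a\otimes\chi_a].$$
For each of them, the chain rule bounds the sum of $I(A:B|C)$ over $\ell$ by $2\ln d$. Fix $\ell$ so that the two conditional mutual informations sum to at most $4\ln d/L$. Restrict $C$ to the support of the common marginal $\omega_C=\mathbb E_a\chi_a$.

The two forged operators in (F4) are $\mathbb E_{a,b}[w(a,b)\,\rho_a\otimes\xi_b]$ and $\mathbb E_{a,b}[w(a,b)\,\sigma_a\otimes\xi_b]$, where
$$w(a,b)=\operatorname{tr}[\chi_b\,\mathcal T(\chi_a)].$$
The two errors in (3) sum to at most $2\sqrt{\ln d/L}\le1/(6n)$. Hence (6) gives
$$\mathbb E_{a,b}\big[w(a,b)\operatorname{tr}[N_b(\rho_a-\sigma_a)]\big]\ge\frac1{6n}.\tag{7}$$

The map $\mathcal T$ is positive and self-adjoint, and $\mathcal T(\omega_C)=\mathbb I$. So $w$ is nonnegative and symmetric, with $\mathbb E_bw(a,b)=1$. Dividing $w$ by the number of labels gives a symmetric stochastic matrix of rank at most $(\dim C)^2$. Its eigenvalues lie in $[-1,1]$, so its squared Frobenius norm satisfies
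$$\mathbb E_{a,b}\,w(a,b)^2\le(\dim C)^2\le d^{2nL}.$$

Let $E$ be the event that $\operatorname{tr}[N_b(\rho_a-\sigma_a)]\ge1/(12n)$. This trace never exceeds one, so (7) implies $\mathbb E[w\mathbf 1_E]\ge1/(12n)$. By Cauchy–Schwarz, $\Pr[E]\ge\beta$. Some $N_b$ therefore separates at least a $\beta$ fraction of the pairs.

Finally, measure the distance between two pairs by the larger of the two trace-norm differences. By the volume bound in real dimension $2d^2$, the set of gap pairs contains a $1/(48n)$-net of size at most $(1+96n)^{2d^2}$. Repeatedly choose an observable as above and delete the net pairs that it separates. The net is exhausted after
$$m=O(\beta^{-1}d^2\log2n)=\exp(O(n^3\log^2d))$$
choices. Every gap pair is then separated by at least $1/(12n)-2/(48n)=1/(24n)$. ∎
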